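\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Np{\mathbb{N}^+}
\def\F{\mathcal{F}}
\def\V{\mathcal{V}}
\def\KG{\mathrm{KG}^{\mathrm{CRN}}}
\def\OC{\mathrm{OC}}
\def\st{\tilde\sigma}
\def\tx{\tilde x}

\begin{document}

\title{Near-Optimal Rates for Bayesian Optimization\\ with Common Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Knowledge Gradient for Common Random Numbers of Pearce, Poloczek and Branke selects both the solution and the random seed at which a stochastic simulator is run. Its known guarantee is asymptotic: on a finite subset of the solution space with fill distance $h$, the limiting loss is $O(h)$ with any prescribed probability. We prove a finite-budget bound for the same sampling rule. For a squared exponential prior in any dimension, and a grid of polylogarithmic size, the expected loss against the continuous optimum after $N$ evaluations is $1/N$ up to logarithmic factors. The bound does not depend on the variance of the offset shared within a seed. Unless the remaining noise variance is nearly as small as $1/N$, the bound is proportional to that variance, and a lower bound for all policies matches it up to logarithms. Policies that never reuse a seed must pay for the offset as well. For Mat\'ern priors of smoothness $\nu>2$ we obtain a polynomial rate, and reduce the discretization error to $O(h^{2\nu-2}\log(1/h))$.
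\end{abstract}

\section{Introduction}

We study the problem
\[
\argmax_{x\in X}f(x),\qquad f(x)=\E[\theta(x,\cdot)],
\]
where $\theta(x,s)$ is the output of a simulator at solution $x$ and seed $s$, and only $N$ runs are available. Runs that share a seed use common random numbers (CRN), so part of their noise cancels when they are compared.

Pearce, Poloczek and Branke \cite{PPB} model $\theta$ as a Gaussian process over solutions and seeds. Their algorithm, $\KG$, evaluates the pair $(x,s)$ with the greatest one-step value of information. Their main theorem concerns $\KG$ on a finite set $A\subset X$ with fill distance $h$. It states that for each $p<1$ there is a constant $K_p$ such that the recommendation $x_r^N\in A$ satisfies
\begin{equation}\label{eq:old}
\lim_{N\to\infty}f(x_r^N)>\max_Xf-K_ph
\end{equation}
with probability $p$. This does not say what budget is needed. It also does not show any benefit from CRN, because the same statement holds when every run has a new seed.

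We strengthen \eqref{eq:old} in three ways, without changing the sampling rule.
\begin{itemize}
\item[] {\bf Finite budgets:} we bound the expected loss at a given $N$. For the squared exponential kernel and a suitable grid, the loss against the optimum over all of $X$ is $1/N$ up to logarithms, in every dimension. This rate is optimal.
\item[] {\bf The benefit of CRN:} the bound involves only the noise in \emph{differences} of outputs on one seed. A common offset costs nothing, however large its variance.
\item[] {\bf Discretization:} when the final recommendation maximizes the posterior mean over $X$, as in Algorithm~1 of \cite{PPB}, the term of order $h$ becomes $h^{2\nu-2}\log(1/h)$ for Mat\'ern kernels and $\exp(-h^{-1/2})$ for the squared exponential kernel. Refining the grid during a single run removes it altogether.
\end{itemize}

Section~\ref{sec:lit} reviews earlier work, and Sections~\ref{sec:problem} and~\ref{sec:model} set out the problem and the model. Section~\ref{sec:kg} describes the algorithm and states the main theorem. Section~\ref{sec:compare} compares it with \eqref{eq:old} and with lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

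\section{Literature Review}\label{sec:lit}

Frazier, Powell and Dayanik \cite{FPD} introduced the Knowledge Gradient (KG) for correlated beliefs and proved its consistency on finite sets. A bound of the form \eqref{eq:old} appears in \cite{PWF} for multiple information sources. On continuous domains, consistency was proved by Bect, Bachoc and Ginsbourger \cite{BBG}, and for variants of KG in \cite{TF,BCB}. These continuous-domain results give no rate. Gaussian process models of CRN were studied in \cite{CAN}, and \cite{XFC} extended KG to pairs of runs on a common seed.

Quantitative results for KG have needed further structure. Ryzhov \cite{Ryzhov} finds its limiting allocation, and Li and Gao \cite{LG} bound its error, for finitely many independent alternatives. Wang and Powell \cite{WP} give a finite-time guarantee under a submodularity assumption, which can fail. Takeno \cite{Takeno} lists the finite-sample analysis of KG under a Gaussian process model as open. For a different, regularized one-step rule and the squared exponential kernel, that paper bounds the expected loss by $N^{-1/2}$ up to logarithms. The same order is attainable, and cannot be improved, in the worst case over a ball of the reproducing kernel Hilbert space \cite{Vakili,SBC}. Our faster rate is an average over the prior, so it does not conflict with this. We know of no earlier rate for $\KG$.

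Several of our tools are adapted from elsewhere. Quadratic growth of a sample path at its maximizer was used to obtain fast rates in \cite{FSZ}. We use an averaged form of it, related to the perturbation argument for winner gaps in \cite{BV}. Our interpolation step is the norming set method \cite{Wendland}; see \cite{WTW} for uniform error bounds in kriging. We count near ties with a discrete version of Tanaka's local time argument, followed by the restart argument of Khas'minskii's lemma.

\section{Problem Definition}\label{sec:problem}

Let $X=[0,1]^d$. A policy chooses input pairs $\tx=(x,s)\in X\times\Np$ one at a time and observes $\theta(\tx)$. Step $n$ is the choice and evaluation of the $(n+1)$th pair. Let $\F_n$ contain the first $n$ observations and the choice of the next pair. We write $\E_n$, $\Var_n$ and $\Cov_n$ for conditioning on $\F_n$.

With $\mu^n=\E_nf$, the recommendation and its opportunity cost are
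\[
x_r^n\in\argmax_{x\in X}\mu^n(x),\qquad \OC_n=\max_Xf-f(x_r^n).
\]
We bound
\[
R_N=\E\Big[\sup_{n\ge N}\OC_n\Big],
\]
where evaluations after the $N$th may follow any policy. This quantity controls both the expected cost at budget $N$ and the limit along a sample path.

\section{The Surrogate Model}\label{sec:model}

\subsection{The Generative Model}

As in \cite{PPB}, let $\theta(x,s)=f(x)+\epsilon_s(x)$. The target $f$ is a Gaussian process with constant mean and known kernel $k$, scaled so that $k(x,x)=1$. The kernel is either squared exponential (SE) or Mat\'ern with smoothness $\nu>2$, and has length scales $l_1,\dots,l_d$.

The difference functions $\epsilon_s$ are independent centered Gaussian processes, independent of $f$, with a common known kernel $k_\epsilon$. This kernel may be singular or discontinuous. We only require a finite $\tau$ such that
\begin{equation}\label{eq:tau}
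\Var\big(\epsilon_s(x)-\epsilon_s(x')\big)\le\tau^2\qquad\text{for all }x,x'\in X.
\end{equation}
The model used in \cite{PPB} is the special case
\begin{equation}\label{eq:model}
k_\epsilon(x,x')=\eta^2+\sigma_b^2\,k(x,x')+\sigma_w^2\,\delta_{xx'}.
\end{equation}
Its three terms describe an offset $o_s$, a bias function $b_s$ and white noise $w_s$. For \eqref{eq:model} we always take $\tau^2=2(\sigma_b^2+\sigma_w^2)$, which does not involve $\eta$.

\subsection{Inferring the Target}

Given $\F_n$, the processes $f$ and $\theta$ are jointly Gaussian. Their covariances are those obtained by treating the realized inputs as a fixed design. In particular, posterior variances never increase. Evaluating $\tx$ changes $\mu^n(x')$ by $\st^n(x';\tx)\zeta$, where $\zeta$ is conditionally standard normal and
\[
\st^n(x';\tx)=\frac{\Cov_n\big(f(x'),\theta(\tx)\big)}{\sqrt{\Var_n\theta(\tx)}}.
\]
We set $\st^n=0$ when the denominator vanishes.

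\section{Knowledge Gradient for Common Random Numbers}\label{sec:kg}

\subsection{Acquisition Function}

Let $A\subset X$ have $M\ge2$ points. Its fill distance and separation are
\[
h=\max_{x\in X}\min_{a\in A}|x-a|,\qquad q=\min\Big\{1,\ \min_{a\ne a'\in A}|a-a'|\Big\}.
\]
Note that $h\ge q/2$. By \emph{$\KG$ on $A$} we mean the policy that maximizes
\[
\KG_n(\tx)=\E_\zeta\Big[\max_{a\in A}\big\{\mu^n(a)+\st^n(a;\tx)\zeta\big\}\Big]-\max_{a\in A}\mu^n(a)
\]
over $\tx\in A\times\Np$. A maximizer exists because all unused seeds are equivalent. An input pair that has been evaluated has value zero, and we assume that it is not selected again. Other ties may be broken arbitrarily. This is the policy to which \eqref{eq:old} applies.

\subsection{Algorithm Properties}

Throughout, $C$ and $c$ are positive constants that depend only on $d$ and $k$. They may change between occurrences. Put
\[
\Gamma=(M/q)^7(\log N)^5,\qquad
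\mathcal E(h)=\begin{cases}h^{2\nu-2}\log(1/h)&\text{(Mat\'ern)},\\ \exp(-h^{-1/2})&\text{(SE)}.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $N\ge4M(n_{init}+1)$. Suppose that the first $n_{init}$ evaluations follow any policy, and that evaluations $n_{init}+1,\dots,N$ follow $\KG$ on $A$.
\begin{enumerate}
\item[(a)] If $h\le1/2$, then
\[
R_N\le C\Big(\frac{(1+\tau^2)\,\Gamma}{N}+\mathcal E(h)\Big).
\]
\item[(b)] In model \eqref{eq:model}, if also $N\tau^2\ge C\Gamma^2$, the factor $1+\tau^2$ can be replaced by $\tau^2$.
\item[(c)] If both maximizations in the definitions of $x_r^n$ and $\OC_n$ are restricted to $A$, then (a) and (b) hold for every $h$ and without the term $\mathcal E(h)$.
\end{enumerate}
\end{theorem}

The difficulty is that $\KG$ need not spread its budget over $A$. When two solutions are almost tied, it can spend most of its evaluations on them. We show that this is the only way for it to leave much uncertainty elsewhere. Up to factors polynomial in $M$ and $\log N$, a posterior variance of size $v$ can survive only if two target values lie within $1/(Nv)$ of each other. Such a tie has probability of order $1/(Nv)$.

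A variance $v$ causes an error of order $\sqrt v$ in the posterior mean. We show that the resulting expected loss is of order $v$, \emph{even conditionally on the tie}. Each scale $v$ therefore contributes $1/N$.

Balancing the two terms in the theorem gives rates on the continuous domain. Let $A_N$ be the coarsest grid $\{0,1/j,\dots,1\}^d$ whose fill distance is at most $(2\log N)^{-2}$ in the SE case, or at most $N^{-1/(2\nu+7d+5)}$ in the Mat\'ern case.

\begin{corollary}\label{cor:rate}
Fix $n_{init}$. For all large $N$, $\KG$ on $A_N$ satisfies
\[
R_N\le C(1+\tau^2)\times\begin{cases}N^{-1}(\log N)^{14d+19}&\text{(SE)},\\ N^{-(2\nu-2)/(2\nu+7d+5)}(\log N)^5&\text{(Mat\'ern)}.\end{cases}
\]
For the SE kernel and model \eqref{eq:model}, the factor $1+\tau^2$ can be replaced by $\tau^2$ whenever $\tau^2\ge C(\log N)^{28d+38}/N$.
\end{corollary}

The budget need not be known in advance.

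\begin{corollary}\label{cor:anytime}
Let $N_j=2^{2^j}$, and use $\KG$ on $A_{N_{j+1}}$ in steps $N_j\le n<N_{j+1}$, keeping all data. Then $\OC_N\to0$ almost surely. For the SE kernel, $\OC_N=O\big(N^{-1}(\log N)^{16d+21}\big)$ almost surely.
\end{corollary}

\section{Comparison with Previous Work}\label{sec:compare}

\subsection{The Asymptotic Guarantee}

Theorem~\ref{thm:main}(c) shows that the opportunity cost within $A$ tends to zero almost surely. Since $\max_Xf-\max_Af$ is at most $h$ times the Lipschitz constant of $f$, this recovers \eqref{eq:old}. Part (a) shows that the same evaluations support a better recommendation in $X$. Its limiting expected cost is at most $C\mathcal E(h)$, which is $o(h^2)$ for every kernel considered here.

\subsection{Comparison with Other Policies}

The following bound applies to policies that may sample anywhere in $X$ and recommend by any rule.

\begin{theorem}\label{thm:lower}
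In model \eqref{eq:model}, every policy has
\[
\E\,\OC_N\ge c\,\frac{\sigma_*^2}{N+\sigma_*^2},\qquad\sigma_*^2=\max\{\sigma_b^2,\sigma_w^2\}.
\]
If the policy never uses a seed twice, the same holds with $\sigma_*^2=\max\{\eta^2,\sigma_b^2,\sigma_w^2\}$.
\end{theorem}

Consider the SE kernel, large $N$, and $C(\log N)^{28d+38}/N\le\sigma_b^2+\sigma_w^2\le N$. For every $\eta$, Corollary~\ref{cor:rate} and Theorem~\ref{thm:lower} give
\[
c\,\frac{\sigma_b^2+\sigma_w^2}{N}\ \le\ \inf_{\text{policies}}\E\,\OC_N\ \le\ R_N\ \le\ C(\log N)^{14d+19}\,\frac{\sigma_b^2+\sigma_w^2}{N},
\]
where $R_N$ refers to $\KG$ on $A_N$. Thus $\KG$ is Bayes optimal up to a logarithmic factor, uniformly over this range of noise parameters.

\subsection{Compound Sphericity}

The model of \cite{CAN,XFC} has $\sigma_b=0$, total noise variance $\sigma_\epsilon^2=\eta^2+\sigma_w^2$ and correlation $\rho=\eta^2/\sigma_\epsilon^2$. In the range above, the cost of $\KG$ is $(1-\rho)\sigma_\epsilon^2/N$ up to logarithms. Standard KG uses a new seed for each run, so its cost is at least $c\min\{1,\sigma_\epsilon^2/N\}$. Myopic choice of seeds therefore obtains the classical variance reduction factor $1-\rho$, up to logarithms.

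\section{Conclusion}\label{sec:conclusion}

We have replaced the asymptotic guarantee for $\KG$ by a finite-budget bound. For the SE kernel, it is optimal up to logarithms in the budget and in the noise that CRN cannot cancel.

The powers of $M$ and $\log N$ are large, and we have not tried to minimize them. We do not claim that the Mat\'ern exponent is optimal; other algorithms have better known bounds when $\nu$ is small relative to $d$. Like \eqref{eq:old}, our results assume a correctly specified model and exact maximization over $A$. They do not cover the implementation tested in \cite{PPB}, which refits the hyperparameters, samples outside $A$ and redraws $A$ at each step.

\appendix
\section{Proofs of Statements}

We subtract the prior mean, so that $f$ is centered. For our kernels, $f$ has $C^2$ sample paths and $\|f\|_{C^2(X)}$ has finite moments of all orders \cite{AT}.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $X$. If $\|u\|_{\mathcal H}=1$, then $|u|\le1$ and
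\begin{equation}\label{eq:split}
f=\xi u+f^\perp,\qquad \xi\sim N(0,1)\text{ independent of }f^\perp .
\end{equation}

A \emph{pair} $p=(a,a')$ consists of two distinct points of $A$; their order will not matter. Define
\begin{gather*}
F^p=f(a)-f(a'),\qquad \Delta_n^p=\E_nF^p,\qquad V_n^p=\Var_nF^p,\qquad \bar V_n=\max_pV_n^p,\\
\st_n^p(\tx)=|\st^n(a;\tx)-\st^n(a';\tx)|.
\end{gather*}
Without an argument, $\st_n^p$ refers to the input chosen in step $n$. Thus
\[
\Delta_{n+1}^p=\Delta_n^p+\st_n^p\,\zeta,\qquad V_{n+1}^p=V_n^p-(\st_n^p)^2,
\]
with $\zeta$ conditionally standard normal. Since $1-k(x,x')\ge c|x-x'|^2$ on $X$, we have $cq^2\le V_0^p\le4$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We first limit what any policy can learn about one coordinate of $f$.

\begin{lemma}\label{lem:simulate}
Assume \eqref{eq:model}, take $\sigma_*^2>0$ as in either part of Theorem~\ref{thm:lower}, and decompose $f$ as in \eqref{eq:split}. The first $N$ observations can be generated from $f^\perp$, independent randomness, and $Y_i=\xi+\sigma_*\zeta_i$ for $i\le N$, where the $\zeta_i$ are independent standard normals. Moreover, for every pair $p$ and all $n\le N$,
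\begin{equation}\label{eq:floor}
V_n^p\ge V_0^p\,\frac{\sigma_*^2}{N+\sigma_*^2}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose $\sigma_*=\sigma_w$. At the $i$th distinct input pair $(x,s)$, generate $\xi u(x)+w_s(x)$ as $u(x)Y_i$ plus independent normal noise of variance $\sigma_*^2(1-u(x)^2)$. The other terms of $\theta(x,s)$ do not involve $\xi$. If $\sigma_*=\eta$ and no seed is reused, do the same with $o_s$ in place of $w_s(x)$.

Suppose $\sigma_*=\sigma_b$. Then $b_s/\sigma_b$ is an independent copy of $f$, and can be decomposed as in \eqref{eq:split}. On the $i$th distinct seed, $f+b_s$ is therefore $Y_iu+f^\perp$ plus an independent process.

For \eqref{eq:floor}, take $u=(k(\cdot,a)-k(\cdot,a'))/\sqrt{V_0^p}$, so that $\xi=F^p/\sqrt{V_0^p}$. For a fixed design, the posterior variance of $\xi$ is at least $\Var(\xi\mid Y_1,\dots,Y_N)=\sigma_*^2/(N+\sigma_*^2)$. The bound extends to adaptive policies because posterior variances depend only on the realized design.
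\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\sigma_*>0$. Take $u=k(\cdot,0)$ and let $\Psi(r)=\E\max_X(f^\perp+r\xi u)$. The function $t\mapsto\max_X(f^\perp+tu)$ is convex. It is not affine, because $u$ is not constant. Hence $\Psi$ is convex and $\Psi(1)>\Psi(0)$.

The variable $\E[\xi\mid Y_1,\dots,Y_N]$ is independent of $f^\perp$ and has law $N(0,r^2)$, where $r^2=N/(N+\sigma_*^2)$. By Lemma~\ref{lem:simulate}, every recommendation has expected value at most $\Psi(r)$. Convexity gives
\[
\E\,\OC_N\ge\Psi(1)-\Psi(r)\ge(1-r)\big(\Psi(1)-\Psi(0)\big),
\]
and $1-r\ge(1-r^2)/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Lemmas~\ref{lem:seed}--\ref{lem:explore} show that a large posterior variance forces a near tie. Lemmas~\ref{lem:gradient} and~\ref{lem:error} turn variances on $A$ into error bounds on $X$. Lemmas~\ref{lem:margin} and~\ref{lem:glue} turn error bounds into opportunity cost.

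Let $L=4\sqrt{\log N}$, so that $e^{-L^2/2}=N^{-8}$. Set $\bar\tau^2=1+\tau^2$ for part (a), and $\bar\tau^2=\tau^2$ for part (b). In both cases $\bar\tau^2\ge1/N$.

\subsubsection*{Large variances force near ties}

A step \emph{opens} a seed if that seed has not been used before. The opening evaluation may be almost useless when the offset is large. The first lemma shows that, in this case, an informative evaluation is available at the next step.

\begin{lemma}\label{lem:seed}
Suppose step $n$ opens seed $s$ at a point of $A$, and let $S^2\ge\bar V_n+\tau^2$ with $S>0$. For every pair $p=(a,a')$,
\[
\max\big\{\st_n^p,\ \st_{n+1}^p(a,s),\ \st_{n+1}^p(a',s)\big\}\ge\frac{V_n^p}{3S}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be the output of step $n$, and let $W=\theta(a,s)-\theta(a',s)$. The process $\epsilon_s$ is independent of $f$ and of the earlier data. Hence $\Cov_n(F^p,W)=V_n^p$, and any difference of two outputs on $A\times\{s\}$ has conditional variance at most $S^2$. The Gaussian update formula and the Cauchy--Schwarz inequality give
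\[
\Cov_{n+1}(F^p,W)\ge V_n^p-\st_n^p\sqrt{\Var_nW}\ge V_n^p-S\st_n^p .
\]
For $x\in A$ we have $\Var_{n+1}\theta(x,s)=\Var_{n+1}(\theta(x,s)-Y)\le S^2$. Therefore
\[
\Cov_{n+1}(F^p,W)\le S\st_{n+1}^p(a,s)+S\st_{n+1}^p(a',s).
\]
Combining the two inequalities proves the claim.
\end{proof}

The next lemma contains all that we use about maximizing the acquisition function.

\begin{lemma}\label{lem:choice}
At each step $n$ of $\KG$ on $A$, there is a pair $p$ with the following properties.
\begin{enumerate}
\item[(i)] $\st_n^p(\tx)\le M\st_n^p$ for all $\tx\in A\times\Np$.
\item[(ii)] Suppose $|\Delta_n^{p'}|\le B$ for all pairs $p'$, and $\st_n^{p_0}(\tx)\ge2\beta>0$ for some pair $p_0$ and some $\tx\in A\times\Np$. Then $\st_n^p>0$ and $|\Delta_n^p|\le(MB/\beta)\,\st_n^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y,b\ge0$ let $g(y,b)=\E(b\zeta-y)^+$. This function is positively homogeneous, strictly increasing in $b$, and strictly decreasing in $y$ when $b>0$.

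Let $a_*$ maximize $\mu^n$ on $A$, and let $p'$ range over the pairs that contain $a_*$. Subtracting the mean-zero term $\st^n(a_*;\tx)\zeta$ in the definition of $\KG_n$ gives
\[
\max_{p'}g\big(|\Delta_n^{p'}|,\st_n^{p'}(\tx)\big)\le\KG_n(\tx)\le M\max_{p'}g\big(|\Delta_n^{p'}|,\st_n^{p'}(\tx)\big).
\]
Let $p$ attain the maximum for the chosen input. Since $Mg(y,b)\le g(y,Mb)$, all such $p'$ and all $\tx$ satisfy
\begin{equation}\label{eq:compare}
g\big(|\Delta_n^{p'}|,\st_n^{p'}(\tx)\big)\le g\big(|\Delta_n^p|,M\st_n^p\big).
\end{equation}
Taking $p'=p$ proves (i).

In (ii), the triangle inequality gives a pair $p'$ containing $a_*$ with $\st_n^{p'}(\tx)\ge\beta$. By \eqref{eq:compare}, $g(|\Delta_n^p|,M\st_n^p)\ge g(B,\beta)>0$, so $\st_n^p>0$. If $M\st_n^p\ge\beta$, the claim follows from $|\Delta_n^p|\le B$. Otherwise, homogeneity gives $g(|\Delta_n^p|/(M\st_n^p),1)\ge g(B/\beta,1)$, and the claim follows from monotonicity.
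\end{proof}

Fix $T>0$ and $z\ge1$. We say that a step $n<N$ is \emph{charged} to the pair $p$ if
\[
\st_n^p>0,\qquad \st_n^p\ge V_n^p/T,\qquad|\Delta_n^p|\le z\,\st_n^p .
\]
This event belongs to $\F_n$. A charged step reduces the variance of a difference whose estimate is close to zero. We now show that many such steps are unlikely unless the true difference is small.

\begin{lemma}\label{lem:count}
Fix any policy and a pair $p$, and let $J$ be the number of steps charged to $p$.
\begin{enumerate}
\item[(i)] At the $j$th charged step, $V_n^p\le T^2/j$. In particular, $V_N^p\le T^2/J$ if $J\ge1$.
\item[(ii)] Fix $v_0>0$. With probability at least $1-N^{-8}$, fewer than $2400L^2Tz/\sqrt{v_0}$ charged steps have $V_n^p>v_0$.
\item[(iii)] For each $t>0$, $\ \P\big(|F^p|>t,\ J\ge5000L^3Tz/t\big)\le(N+1)N^{-8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the superscript $p$.

(i) At a charged step, $V_n/T\le\st_n\le\sqrt{V_n}$, so $V_n\le T^2$. Also $1/V_{n+1}\ge1/V_n+\st_n^2/V_n^2\ge1/V_n+T^{-2}$. The claim follows by induction.

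(ii) First consider the charged steps with $v<V_n\le4v$, for a fixed $v>0$. Put $\alpha=zv/T$ and
\[
\phi(y)=|y|-\alpha\log(1+|y|/\alpha).
\]
This function is $1$-Lipschitz and convex, with $\phi''(y)=\alpha/(\alpha+|y|)^2$. Thus $\phi(\Delta_n)$ is a submartingale.

At one of these steps, $\alpha\le z\st_n$. If $|\zeta|\le1$, the segment from $\Delta_n$ to $\Delta_{n+1}$ lies in $[-2z\st_n,2z\st_n]$, where $\phi''\ge\alpha/(9z^2\st_n^2)$. The first-order Taylor remainder of $\phi$ is always nonnegative, and $\E[\zeta^2;|\zeta|\le1]>0.18$. Hence
\[
\E_n\phi(\Delta_{n+1})-\phi(\Delta_n)\ge\frac{\alpha}{18z^2}\,\E\big[\zeta^2;|\zeta|\le1\big]\ge\frac{v}{100Tz}.
\]
Start at any stopping time, and let $\kappa$ be the first time from then on at which $V_\kappa\le4v$. On $\{\kappa<N\}$,
\[
\E_\kappa\big[\phi(\Delta_N)-\phi(\Delta_\kappa)\big]\le\E_\kappa|\Delta_N-\Delta_\kappa|\le2\sqrt v .
\]
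The conditional expected number of these steps from the stopping time onward is therefore at most $200Tz/\sqrt v$.

Now sum over $v=4^iv_0$, $i\ge0$. From any stopping time onward, the conditional expected number of charged steps with $V_n>v_0$ is at most $K=400Tz/\sqrt{v_0}$. If $K<1$, there is almost surely no such step, since the conditional expectation at that step would be at least one. If $K\ge1$, Markov's inequality shows that each further block of $\lceil2K\rceil$ such steps is completed with conditional probability at most $1/2$. Thus $\lceil L^2\rceil$ blocks are completed with probability at most $2^{-L^2}\le N^{-8}$. Finally, $\lceil L^2\rceil\lceil2K\rceil\le6L^2K$.

(iii) Take $v_0=t^2/(4L^2)$. By (ii), outside an event of probability $N^{-8}$, fewer than $4800L^3Tz/t$ charged steps have $V_n>v_0$. Outside a further event of probability $N\cdot N^{-8}$, we have $|F-\Delta_n|\le L\sqrt{V_n}$ for all $n<N$.

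Suppose also that $|F|>t$, and that $J'\ge1$ charged steps have $V_n\le v_0$. Each of them has $|\Delta_n|>t/2$, and hence $\st_n>t/(2z)$. By (i), the variance at the $\lceil J'/2\rceil$th of them is at most $2T^2/J'$. From that step onward, at least $J'/2$ steps each reduce the variance by more than $t^2/(4z^2)$. It follows that $J'\le4Tz/t$. Adding the two counts proves (iii).
\end{proof}

We combine the last three lemmas. Let $\V=\{4^{-i}:i\ge0,\ 4^{-i}\ge N^{-2}/4\}$, so that $|\V|\le C\log N$.

\begin{lemma}\label{lem:explore}
Under the assumptions of Theorem~\ref{thm:main}, the following holds with probability at least $1-CN^{-4}$. Either $\bar V_N\le N^{-2}$, or there are $v\in\V$ and a pair $p$ with
\[
\bar V_N\le4v,\qquad V_N^p\le\frac{C\bar\tau^2M^5\log N}{N},\qquad|F^p|\le t_v:=\frac{C\bar\tau^2M^5(\log N)^3}{Nv}.
\]
\end{lemma}

\begin{proof}
For each $v\in\V$, define charged steps with the parameters
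\[
S=\sqrt{4v+\tau^2},\qquad T=3MS,\qquad z=24MSL/v .
\]
Since $v\le1$, we have $z\ge2L$. Put $J_0=N/(2M^3|\V|)$.

\emph{The good event.} We require, for every pair $p$ and all $n<N$,
\begin{equation}\label{eq:good}
|\Delta_n^p|\le2L,\qquad|\Delta_{n+1}^p-\Delta_n^p|\le L\st_n^p .
\end{equation}
The martingale $\Delta^p$ starts at zero and has conditionally Gaussian increments of total variance at most $4$. By the exponential maximal inequality and the Gaussian tail bound, \eqref{eq:good} fails for a given pair with probability at most $(N+2)N^{-8}$.

For every $v$ and $p$, we also exclude the event in Lemma~\ref{lem:count}(iii) with $t=5000L^3Tz/J_0$. For part (b), we further require the conclusion of Lemma~\ref{lem:count}(ii) with $v_0=cq^2\tau^2/N$, where $c$ is small. As $M\le N$, the total excluded probability is at most $CN^{-4}$.

\emph{Many seeds are opened.} Each seed can be used at most $M$ times on $A$. So the number of steps $n_{init}\le n\le N-2$ that open a seed is at least
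\[
\frac{N-n_{init}}{M}-n_{init}-1\ge\frac{N}{2M}.
\]
Suppose $\bar V_N>N^{-2}$. Then for some $v\in\V$, at least $N/(2M|\V|)$ of these steps have $v<\bar V_n\le4v$. Fix this $v$, and note that $\bar V_N\le4v$.

\emph{Each of these openings produces a charged step.} Let $n$ be one of them, and choose $p_0$ with $V_n^{p_0}>v$. If $\st_n^{p_0}\ge V_n^{p_0}/(3S)$, then $|\Delta_n^{p_0}|\le2L\le z\st_n^{p_0}$, and step $n$ is charged to $p_0$.

Otherwise, Lemma~\ref{lem:seed} gives an input $\tx$ with $\st_{n+1}^{p_0}(\tx)\ge v/(3S)$. Let $p$ be the pair from Lemma~\ref{lem:choice} at step $n+1$. Part (ii) of that lemma, with $B=2L$ and $\beta=v/(6S)$, gives
\[
\st_{n+1}^p>0,\qquad|\Delta_{n+1}^p|\le(z/2)\,\st_{n+1}^p .
\]
If $\st_{n+1}^p\ge V_{n+1}^p/T$, step $n+1$ is charged to $p$. If not, Lemma~\ref{lem:choice}(i) shows that $\st_{n+1}^p(\tx)<V_n^p/(3S)$ for every $\tx\in A\times\Np$. Applying Lemma~\ref{lem:seed} to $p$ then gives $\st_n^p\ge V_n^p/(3S)>\st_{n+1}^p$. By \eqref{eq:good},
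\[
|\Delta_n^p|\le|\Delta_{n+1}^p|+L\st_n^p\le(z/2+L)\,\st_n^p\le z\st_n^p,
\]
so step $n$ is charged to $p$.

\emph{Counting.} A charged step arises from at most two openings, and there are at most $M^2/2$ pairs. Some pair $p$ is therefore charged at least $J_0$ times. Lemma~\ref{lem:count}(i) and (iii) give
\[
V_N^p\le\frac{T^2}{J_0}\le\frac{CS^2M^5\log N}{N},\qquad
|F^p|\le\frac{5000L^3Tz}{J_0}\le\frac{CS^2M^5(\log N)^3}{Nv}.
\]

It remains to show that $S^2\le5\bar\tau^2$. For part (a) this is immediate. For part (b) it suffices to rule out $v>\tau^2$. In that case $\tau<1$ and $Tz\le360M^2L$. Since $\max\{\sigma_b^2,\sigma_w^2\}\ge\tau^2/4$, \eqref{eq:floor} shows that $V_n^p>v_0$ for all $n\le N$. Lemma~\ref{lem:count}(ii) then gives
\[
J_0\le\frac{CM^2L^3\sqrt N}{q\tau},\qquad\text{and so}\qquad N\tau^2\le\frac{CM^{10}(\log N)^5}{q^2}.
\]
This contradicts the assumption of part (b) when its constant is large enough.
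\end{proof}

\subsubsection*{From variances on $A$ to errors on $X$}

Let $\delta_h=h^{\nu-1}$ for the Mat\'ern kernel and $\delta_h=\exp(-h^{-1/2})$ for the SE kernel. For $h\le1/2$, we have $\delta_h\le1/2$ and $\delta_h^2\log(1/\delta_h)\le C\mathcal E(h)$. The next result bounds the uncertainty in the gradient of $f$ by the uncertainty in its differences on $A$.

\begin{lemma}\label{lem:gradient}
For $h\le1/2$, every $x\in X$ and every coordinate $i$,
\[
\sqrt{\Var_N\partial_if(x)}\le C\big(\sqrt{\bar V_N}/q+\delta_h\big).
\]
\end{lemma}

\begin{proof}
We may assume that $h$ is below a small constant, since otherwise the prior variance gives the bound. Let $m=\lceil\nu\rceil$ in the Mat\'ern case and $m=\lfloor(8dh)^{-1/2}\rfloor$ in the SE case. Let $Q\subset X$ be a cube that contains $x$ and has side $\ell=8dm^2h\le1$.

By Markov's polynomial inequality, a polynomial $P$ of degree at most $m$ satisfies $\max_Q|\partial_jP|\le(2m^2/\ell)\max_Q|P|$ for every $j$. Every point of $Q$ is within $2h$ of a point of $A\cap Q$ in the maximum norm. Hence $\max_Q|P|\le\max_{A\cap Q}|P|+\frac12\max_Q|P|$, and so
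\[
|\partial_iP(x)|\le h^{-1}\max_{A\cap Q}|P|.
\]
By the Hahn--Banach theorem, there are weights $c_a$, $a\in A\cap Q$, with $\sum|c_a|\le1/h$ and $\partial_iP(x)=\sum c_aP(a)$ for all such $P$. Taking $P=1$ gives $\sum c_a=0$. Thus $\sum c_af(a)$ has posterior standard deviation at most $\sqrt{\bar V_N}/h\le2\sqrt{\bar V_N}/q$.

The posterior variance of the remainder $\partial_if(x)-\sum c_af(a)$ is at most its prior variance. This equals $\int|r(\omega)|^2\pi(d\omega)$, where $\pi$ is the spectral measure of $k$ and $r(\omega)=\mathrm i\omega_i-\sum c_ae^{\mathrm i\omega\cdot(a-x)}$. Taylor's theorem gives
\[
|r(\omega)|\le\min\Big\{\frac{(\sqrt d\,\ell|\omega|)^{m+1}}{h\,(m+1)!},\ |\omega|+\frac1h\Big\}.
\]
In the Mat\'ern case, $\pi$ has density at most $C|\omega|^{-2\nu-d}$. Using the first bound for $|\omega|\le1/h$ and the second elsewhere, the integral is at most $Ch^{2\nu-2}$.

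In the SE case, $\int|\omega|^{2m+2}\pi(d\omega)\le C^{m+1}(m+1)!$, so the integral is at most $h^{-2}C^{m+1}/(m+1)!$. This is at most $C\delta_h^2$, because $h^{-1/2}\le\sqrt{8d}\,(m+1)$ and the factorial outgrows every exponential.
\end{proof}

To treat all parts of the theorem together, let $X'=X$ and $\delta=\max\{\delta_h,1/N\}$ for parts (a) and (b). For part (c), let $X'=A$ and $\delta=1/N$. Write $e_n=f-\mu^n$, and let $\Lip$ denote the Lipschitz constant on $X'$.

\begin{lemma}\label{lem:error}
With probability at least $1-C\delta^4$, for all $n\ge N$ and all pairs $p=(a,a')$,
\[
|e_n(a)-e_n(a')|\le4L\sqrt{V_N^p},\qquad
\Lip(e_n)\le C\sqrt{\log(1/\delta)}\,\big(\sqrt{\bar V_N}/q+\delta\big).
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|_*$ be either of the two seminorms in the statement. It is a supremum of linear functionals. Let $\varsigma$ bound their standard deviations given $\F_N$. Gaussian concentration \cite{Ledoux} states that
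\[
\E_N\exp(t\|e_N\|_*)\le\exp\big(t\,\E_N\|e_N\|_*+t^2\varsigma^2/2\big),\qquad t>0.
\]
For $n\ge N$ we have $e_n=e_N-\E_ne_N$, so $\|e_n\|_*\le\|e_N\|_*+\E_n\|e_N\|_*$. Apply Markov's inequality to $\exp(t\|e_N\|_*)$, and Doob's inequality to the submartingale $\exp(t\,\E_n\|e_N\|_*)$. For any $y>0$, with probability at least $1-2e^{-y^2/2}$,
\begin{equation}\label{eq:doob}
\sup_{n\ge N}\|e_n\|_*\le2\,\E_N\|e_N\|_*+2y\varsigma .
\end{equation}
Taking $y=L$ and a union bound over pairs proves the first claim. When $X'=A$, the second claim follows from the first.

When $X'=X$, Lemma~\ref{lem:gradient} allows $\varsigma=C(\sqrt{\bar V_N}/q+\delta)$. Bounding $\nabla e_N$ on a $\delta$-net with at most $(C/\delta)^d$ points gives
\[
\E_N\Lip(e_N)\le C\varsigma\sqrt{\log(1/\delta)}+C\delta\,\E_N\|e_N\|_{C^2}.
\]
For a fixed design, $f$ is the sum of $e_N$ and an independent centered process. Jensen's inequality thus gives $\E_N\|e_N\|_{C^2}\le\E\|f\|_{C^2}\le C$. Now apply \eqref{eq:doob} with $y^2=8\log(1/\delta)$.
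\end{proof}

\subsubsection*{From errors to opportunity cost}

Let $x^*$ maximize $f$ on $X'$. For $u\in\mathcal H$ and $\lambda>0$, define
\[
\Omega_u(\lambda)=\max_{X'}(f+\lambda u)+\max_{X'}(f-\lambda u)-2\max_{X'}f\ \ge\ 0.
\]
This second difference bounds the loss that a perturbation of size $\lambda$ can cause. Its mean is quadratic in $\lambda$.

\begin{lemma}\label{lem:margin}
Let $\|u\|_{\mathcal H}=1$.
\begin{enumerate}
\item[(i)] If $x\in X'$ and $f(x^*)-f(x)\le\frac\lambda2|u(x^*)-u(x)|$, then $f(x^*)-f(x)\le\Omega_u(\lambda)$.
\item[(ii)] $\E\,\Omega_u(\lambda)\le\lambda^2$. If $p=(a,a')$ and $u(a)=u(a')$, then for every $t>0$,
\[
\E\big[\Omega_u(\lambda);\ |F^p|\le t\big]\le C\lambda^2t/q .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By symmetry, assume $u(x)\ge u(x^*)$. Evaluating the first maximum at $x$ and the second at $x^*$ gives
\[
\Omega_u(\lambda)\ge\lambda\big(u(x)-u(x^*)\big)-\big(f(x^*)-f(x)\big)\ge f(x^*)-f(x).
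\]

(ii) Condition on $f^\perp$ in \eqref{eq:split}. The function $G(y)=\max_{X'}(f^\perp+yu)$ is convex, with slopes in $[-1,1]$. Its second derivative is therefore a measure of mass at most $2$, and
\[
\int_{\mathbb R}\big(G(y+\lambda)+G(y-\lambda)-2G(y)\big)\,dy\le2\lambda^2 .
\]
The integrand is nonnegative, and the density of $\xi$ is less than $1/2$. So $\E[\Omega_u(\lambda)\mid f^\perp]\le\lambda^2$. If $u(a)=u(a')$, then $F^p$ is a function of $f^\perp$. Finally, $\P(|F^p|\le t)\le Ct/q$, because $V_0^p\ge cq^2$.
\end{proof}

To use part (ii) on the event of a near tie, we need enough functions that agree at the two tied points. For $p=(a,a')$, let
\[
r_p(x)=\min\{|x-a|,|x-a'|\},\qquad \dist_p(x,y)=\min\{|x-y|,\ r_p(x)+r_p(y)\}.
\]
This is the distance on $X$ after identifying $a$ with $a'$.

\begin{lemma}\label{lem:glue}
There are deterministic sets $\mathcal U$ and $\mathcal U_p$, each consisting of at most $C$ unit vectors of $\mathcal H$, such that $u(a)=u(a')$ for all $u\in\mathcal U_p$ and, for all $x,y\in X$,
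\[
\max_{u\in\mathcal U}|u(x)-u(y)|\ge c|x-y|,\qquad
\max_{u\in\mathcal U_p}|u(x)-u(y)|\ge cq^2\dist_p(x,y).
\]
\end{lemma}

\begin{proof}
Let $\gamma(w)=\exp(-\frac12\sum_iw_i^2/l_i^2)$, and let $\mathcal P$ be the space of functions $P\gamma$ with $P$ a polynomial of degree at most $3$. The Fourier transform of $P\gamma$ is a polynomial times the SE spectral density. Its square is integrable against the reciprocal of either spectral density, so $\mathcal P\subset\mathcal H$.

Let $\mathcal U$ and $\mathcal U_p$ be orthonormal bases of $\mathcal P$ and of $\{u\in\mathcal P:u(a)=u(a')\}$. The dimension of $\mathcal P$ depends only on $d$. It therefore suffices to find, for each $x\neq y$, a function $P\gamma$ in the relevant space that satisfies the inequality and has coefficients bounded by $C$.

For $b\ne x$, let $\ell_b(w)=\langle w-b,x-b\rangle/|x-b|$, so that $\ell_b(b)=0$ and $\ell_b(x)=|x-b|$. The function $\ell_y\gamma$ proves the first inequality.

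For the second, assume $r_p(x)\ge r_p(y)$ and $\dist_p(x,y)>0$. Then $\dist_p(x,y)\le2\min\{r_p(x),|x-y|\}$. Let $\kappa\le1/2$ be a small constant.

If $\max\{r_p(x),|x-y|\}\ge\kappa q$, take $u=\ell_a\ell_{a'}\ell_y\gamma$. It vanishes at $a$, $a'$ and $y$, and
\[
u(x)\ge cq\,r_p(x)\,|x-y|\ge c\kappa q^2\dist_p(x,y).
\]

Otherwise we may assume $|x-a|<\kappa q$, and then $|y-a|<2\kappa q$. Put $\psi=\ell_{a'}\gamma$, $e=(x-y)/|x-y|$ and $u(w)=\langle w-a,e\rangle\psi(w)$. This function vanishes at $a$ and $a'$. Since $\psi(x)\ge cq$ and $\psi$ is $C$-Lipschitz,
\[
u(x)-u(y)=|x-y|\,\psi(x)+\langle y-a,e\rangle\big(\psi(x)-\psi(y)\big)\ge(c-2C\kappa)\,q\,|x-y|.
\]
Choosing $\kappa$ small enough, and using $q\le1$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal G$ be the event on which the conclusions of Lemmas~\ref{lem:explore} and~\ref{lem:error} hold. Its complement has probability at most $C\delta^4$. Since $\OC_n\le2\max_X|f|$, the Cauchy--Schwarz inequality shows that the complement contributes at most $C\delta^2$ to $R_N$.

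With sufficiently large constants, define
\[
\lambda_0=C\Big(\delta\sqrt{\log(1/\delta)}+\frac{\bar\tau M^{5/2}\log N}{q\sqrt N}\Big),\qquad
\lambda_v=\frac{CL\sqrt v}{q}\quad(v\in\V).
\]
Work on $\mathcal G$ and fix $n\ge N$. Since $x_r^n$ maximizes $\mu^n$ on $X'$,
\begin{equation}\label{eq:basic}
\OC_n\le e_n(x^*)-e_n(x_r^n).
\end{equation}

If $\bar V_N\le\max\{N^{-2},q^2\delta^2\}$, Lemma~\ref{lem:error} gives $\Lip(e_n)\le\lambda_0$. Hence $\OC_n\le\lambda_0|x^*-x_r^n|$.

Otherwise, take $v$ and $p=(a,a')$ from Lemma~\ref{lem:explore}. Then $|F^p|\le t_v$, and Lemma~\ref{lem:error} gives
\[
\Lip(e_n)\le\lambda_v,\qquad|e_n(a)-e_n(a')|\le q\lambda_0/2 .
\]
We claim that, for all $x,y\in X'$,
\begin{equation}\label{eq:glued}
|e_n(x)-e_n(y)|\le\lambda_v\dist_p(x,y)+\lambda_0|x-y|.
\end{equation}
This is clear when $\dist_p(x,y)=|x-y|$. In the other case, $r_p(x)+r_p(y)<|x-y|$. The points of $p$ nearest to $x$ and to $y$ must then differ, and $q\le|a-a'|<2|x-y|$. Passing from $x$ to $y$ through these two points bounds the left side by $\lambda_v(r_p(x)+r_p(y))+q\lambda_0/2$, which proves \eqref{eq:glued}. By \eqref{eq:basic}, either $\OC_n\le2\lambda_0|x^*-x_r^n|$ or $\OC_n\le2\lambda_v\dist_p(x^*,x_r^n)$.

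In every case, Lemma~\ref{lem:glue} and Lemma~\ref{lem:margin}(i) give
\[
\OC_n\le\sum_{u\in\mathcal U}\Omega_u(C\lambda_0)+\sum_{v\in\V}\sum_p\sum_{u\in\mathcal U_p}\Omega_u\big(C\lambda_v/q^2\big)\,\mathbf 1\{|F^p|\le t_v\}.
\]
The right side does not depend on $n$, and all of its parameters are deterministic. Lemma~\ref{lem:margin}(ii) therefore yields
\[
R_N\le C\delta^2+C\lambda_0^2+CM^2\sum_{v\in\V}\frac{L^2v}{q^6}\cdot\frac{t_v}{q}.
\]
The product $vt_v$ does not depend on $v$, so the last term is at most $C\bar\tau^2\Gamma/N$. The first two terms are at most $C\delta^2\log(1/\delta)+C\bar\tau^2\Gamma/N$. If $\delta=1/N$, then $\delta^2\log(1/\delta)\le\bar\tau^2\Gamma/N$. Otherwise $\delta=\delta_h$, and $\delta^2\log(1/\delta)\le C\mathcal E(h)$. This proves (a), (b) and (c).
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:rate} and~\ref{cor:anytime}}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
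A regular grid has $M\le Ch^{-d}$ and $q\ge ch$, so $\Gamma\le Ch^{-7d-7}(\log N)^5$. For the SE kernel, $A_N$ has $\Gamma\le C(\log N)^{14d+19}$ and $\mathcal E(h)\le N^{-2}$. For the Mat\'ern kernel, the choice of $A_N$ makes $h^{-7d-7}/N$ and $h^{2\nu-2}$ of the same order. In both cases $M\le CN^{1/7}$, so the budget condition holds for large $N$. Theorem~\ref{thm:main}(a) and (b) give the claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anytime}]
Let $M_j=|A_{N_{j+1}}|$. Since $N_{j+1}=N_j^2$, we have $N_{j+1}\ge4M_j(N_j+1)$ for large $j$. Theorem~\ref{thm:main} with $n_{init}=N_j$ then gives the bound of Corollary~\ref{cor:rate} at $N=N_{j+1}$. So $R_{N_j}\to0$. As $\sup_{n\ge N}\OC_n$ is nonincreasing in $N$, it tends to zero almost surely.

Now take the SE kernel and $N_j<N\le N_{j+1}$, with $j$ large. Here $\log N$ is comparable to both $\log N_j$ and $\log N_{j+1}$, and $M_j\le C(\log N)^{2d}$. If $N\ge4M_j(N_j+1)$, apply Theorem~\ref{thm:main} at $N$. Otherwise use $R_N\le R_{N_j}$ and $1/N_j\le8M_j/N$. In both cases,
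\[
R_N\le C(1+\tau^2)\,N^{-1}(\log N)^{16d+19}.
\]
By Markov's inequality, $\P\big(\sup_{n\ge2^i}\OC_n>i^{16d+21}2^{-i}\big)=O(i^{-2})$. The Borel--Cantelli lemma gives the stated rate.
\end{proof}

\end{document}
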